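# The Exact Halo Cost in 3×3 Convolution Accelerators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a unit-stride 3×3 convolutional layer with $M$ multiplications, computed by the ordinary algorithm with $S$ words of on-chip memory. For large layers, the minimum off-chip communication is known to be $Q_0=2M/\sqrt{9S}$ to leading order. The dataflow of Chen, Han and Wang exceeds $Q_0$ by a factor of at least $1+2/\ell$, where $\ell=(9S)^{1/4}$, because neighbouring tiles read overlapping inputs. We determine how much of this halo cost can be removed as $S\to\infty$. Every schedule of every such layer moves at least $Q_0(1+(\sqrt{35}/3-o(1))/\ell)$ words. On sufficiently large layers, a dataflow with hexagonal tiles attains this bound. Thus the rectangular dataflow is not optimal to second order, and its halo coefficient can be lowered from $2$ to $\sqrt{35}/3\approx1.972$ but no further.

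## I. Introduction

Off-chip memory access accounts for much of the energy used by a convolution accelerator. Chen, Han and Wang [1] proved that a layer with $M$ multiplications and sliding-window reuse factor $R$ needs $\Omega(M/\sqrt{RS})$ transfers. They also proposed a dataflow that keeps a rectangular tile of partial sums (Psums) on chip and reads about $2M/\sqrt{RS}$ words. The constant 2 is optimal [4].

This estimate omits the halo. For a 3×3 kernel $R=9$, the best tile has side about $\ell=(9S)^{1/4}$, and it needs $(\ell+2)^2$ inputs per channel. The resulting overhead $2/\ell$ decays slowly. For the 32K-word design in [1] it is 8.6%, comparable to the 10% gap reported there between the dataflow and its idealized estimate. The published lower bounds leave open whether another schedule avoids this overhead.

We settle its asymptotic size, including the constant, for unit-stride 3×3 layers under the ordinary algorithm. Our contributions are as follows.

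- We prove that, as $S\to\infty$, every schedule has overhead at least $(\sqrt{35}/3-o(1))/\ell$, whatever its tile shapes, summation order or use of recomputation (Theorem 2).
- We give a dataflow with overhead at most $\sqrt{35}/(3\ell)+O(\ell^{-2})$ when the image sides and channel counts are at least $S$ (Theorem 3). It uses hexagonal tiles and postpones the corner taps along their diagonal sides.
- For the lower bound, we show that tile boundaries cost at least their length in a certain octagonal norm. We then prove the sharp honeycomb inequality for that norm, without assuming convex tiles (Theorem 1).

## II. Background

### A. Convolutional Layers

A layer has $B$ images, $C_I$ input channels, $C_O$ output channels and output planes of size $W_O\times H_O$. It computes

$$\mathrm{out}[b,k,p]=\sum_c\sum_{t\in\{-1,0,1\}^2}\mathrm{in}[b,c,p+t]\cdot \mathrm{wt}[k,c,t].$$

We call $t$ a *tap* and each product a *term*. Padding entries, if any, count as ordinary inputs. Throughout,

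$$M=9BW_OH_OC_IC_O,\qquad \ell=(9S)^{1/4},\qquad Q_0=2M/\ell^2 .$$

Inputs and weights start off chip, and outputs must end there. The chip holds $S$ words and is initially empty. A *schedule* may read, write or discard a word, form a term from two on-chip operands, or add two on-chip Psums of one output that share no term. A term counts as a Psum. Fused multiply-adds and recomputation are allowed. The communication $Q$ is the number of reads plus writes. As in [1], Winograd and FFT algorithms are outside the model.

### B. Related Work

Cutting a schedule into segments goes back to Hong and Kung [2]. Smith et al. [5] used it to obtain the leading constant for matrix multiplication. Bounds for convolution appear in [1], [3], [6], [7]. The closest result is that of Chen, Demmel, Dinh, Haberle and Holtz [4], which gives $Q\ge Q_0-2S$ in our setting and has no halo term.

Isoperimetric bounds and non-rectangular tiles have been used for single-channel stencils [8], [9]. Hupp and Jacob [9] treat each stencil evaluation as atomic. Here the nine taps may be separated, and the optimal dataflow does separate them.

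Our honeycomb proof borrows its framework from Hales [10]: a minimal counterexample, areas truncated at 1, signed areas between edges and chords, and Euler's formula. Lángi and Wang [11] treat convex tilings of normed planes, and [12] completes the convex case for regular polygonal norms. These results do not apply here, since our tiles need not be convex and our octagon is not regular. The passage from a lattice energy to a perimeter follows a standard pattern, as in [13].

### C. Preliminary: Perimeter in an Octagonal Norm

Let $Z$ be the octagon with vertices $(\pm3,\pm2)$ and $(\pm2,\pm3)$. Its support function is the norm

$$\|(z_1,z_2)\|=2|z_1|+2|z_2|+\tfrac12|z_1+z_2|+\tfrac12|z_1-z_2| .\tag{1}$$

The norm is invariant under quarter turns. The *length* of a curve or interface is measured in it, while coordinates, heights and areas are Euclidean. We use three published facts about an open square $\Omega$.

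- **Fact 1** [14]. A sequence of functions on $\Omega$ with bounded $L^1$ norm and total variation has a subsequence converging in $L^1$ to a function of bounded variation.
- **Fact 2** [14]. If $F$ has finite perimeter and $U\subset\Omega$ is open, the length of the reduced boundary of $F$ in $U$ is $\sup\int_F\operatorname{div}\xi$. The supremum is over smooth $Z$-valued fields with compact support in $U$. In a finite partition into such sets, the interfaces of different pairs are disjoint up to sets of zero length.
- **Fact 3** [15]. A finite partition of $\Omega$ into sets of finite perimeter is an $L^1$ limit of polygonal partitions whose total interface lengths converge to its own.

## III. Second-Order Lower Bound of Off-Chip Communication

### A. Relation Between Schedules and Grid Partitions

Let $\mathcal G$ be the bipartite graph with one input vertex and one output vertex at each site of $\mathbb Z^2$. The output at $p$ is joined to the input at $p+t$ for each tap $t$. A *cell* is a finite nonempty set $E$ of edges. If it involves $w$ taps, $x$ inputs and $y$ outputs, put

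$$\operatorname{cost}(E)=\frac{\sqrt S}{2}\Big(w+\frac{xy}{S}\Big)=\sqrt{wxy}+\frac{(\sqrt{wS}-\sqrt{xy})^2}{2\sqrt S}.\tag{2}$$

The *density* of a periodic quantity is its average per site.

**Lemma 1.** *If some schedule has $Q\le Q_0(1+\gamma/\ell)$, then the edges of $\mathcal G$ have a periodic partition into cells with cost density at most $3+3\gamma/\ell$.*

*Proof.* Trace each final output back through the additions that produced it. This selects one multiplication per term, and we ignore all others. Cut the schedule into segments, ending a segment as soon as its multiplications have used $S$ distinct inputs. The last segment may use fewer.

Suppose the multiplications of segment $i$ involve $I_i$ inputs, $W_i$ weights and $O_i$ outputs. Let $m_i$ on-chip words hold inputs or weights when it starts, so that $m_1=0$. The segment makes at least $I_i+W_i-m_i$ reads. Each of its $O_i$ outputs has a Psum that is written during the segment or is on chip at its end. So it makes at least $O_i-(S-m_{i+1})$ writes, and at least $O_i$ if it is last. Summing gives

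$$Q\ge\sum_i(W_i+O_i)\ge\sum_i(W_i+I_iO_i/S).$$

Split each segment by channel pair $(c,k)$. Over its parts, the numbers $w$ sum to $W_i$ and the products $xy$ sum to at most $I_iO_i$. Hence the terms of some channel pair are partitioned with $\sum(w+xy/S)\le Q/(C_IC_O)$.

Place the $B$ output planes side by side in $\mathbb Z^2$ and repeat this partition periodically. Some inputs become identified, which can only decrease $x$. The cost density is at most $3Q/Q_0$. ∎

### B. Cost of the Boundaries Between Cells

In this subsection, fix $\gamma>0$ and suppose that partitions as in Lemma 1 exist along a sequence $S\to\infty$.

A cell is *main* if $\operatorname{cost}(E)\le(1+\ell^{-1/2})|E|/3$. Let $m_v$ be the number of main cells that touch the vertex $v$. An edge is a *seam* if no main cell touches both of its ends. Let $d_v$ be the number of seams at $v$, and give the seam $vv'$ the weight $1/\sqrt{\min(d_v,d_{v'})}$. The *charge* of $v$ is

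$$\kappa(v)=\tfrac32(m_v-1)+\tfrac12(\text{total weight of the seams at }v).$$

The *offset* of a neighbour of $v$ is its site minus the site of $v$. If a main cell $E$ touches $v$, let $\Delta_E(v)$ be the set of offsets of the neighbours that $E$ does not touch. We say $v$ is on the *rim* of $E$ if this set is nonempty.

**Lemma 2.**

1. *Main cells have $x=(1+o(1))\ell^2$, uniformly. Vertices with $m_v=0$ have density $O(\ell^{-1/2})$.*
2. *Every vertex $v$ has $\kappa(v)\ge0$ and lies on at most $2\kappa(v)$ rims.*
3. *The charge density is at most $(3\gamma+o(1))/\ell$.*

*Proof.* Since $|E|\le w\min(x,y)$, we have $\operatorname{cost}(E)\ge\sqrt{wxy}\ge|E|/\sqrt w\ge|E|/3$. So the surplus $\operatorname{cost}(E)-|E|/3$ is nonnegative, and it has density at most $3\gamma/\ell$. The edges of non-main cells therefore have density $O(\ell^{-1/2})$.

For large $\ell$, a main cell has $w=9$ and $\sqrt{xy}\le(1+\ell^{-1/2})\min(x,y)$. By (2), it also has $(\ell^2-\sqrt{xy})^2\le2\ell^{3/2}\sqrt{xy}$. This proves part 1.

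Part 2 follows from $\kappa(v)\ge\frac32(m_v-1)+\frac12\sqrt{d_v}$. Indeed, $d_v=9$ if $m_v=0$, and a rim vertex with $m_v=1$ has $d_v\ge1$.

For part 3, every seam lies in a non-main cell. Let $d'$ denote degrees among the seams of one such cell. Then $d'_v\le\min(w,d_v)$, so by Cauchy–Schwarz these seams have total weight at most

$$\sum_{vv'}\sqrt{w/(d'_vd'_{v'})}\le\sqrt{wxy}\le\operatorname{cost}(E).$$

For a main cell,

$$\tfrac32(x+y)-\operatorname{cost}(E)\le\tfrac32(\sqrt x-\sqrt y)^2\le\tfrac32\ell^{-1/2}\big(\sqrt{xy}-\min(x,y)\big),$$

which is at most $\ell^{-1/2}$ times its surplus. Sum these bounds and subtract $\frac32$ for each of the two vertices at a site. ∎

Next we bound the flux that the charges can carry. Define $\varphi$ on offsets by $\varphi(\pm(1,1))=\pm1$, $\varphi(\pm(1,0))=\pm\frac12$, and zero elsewhere. Extend it additively to sets. Then $\sum_t\varphi(t)t=(3,2)$. The symmetries of the square give eight such *flows*, one for each vertex of $Z$. Given a flow and signs $s_E=\pm1$ on the main cells, put

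$$J(v)=\tfrac12\sum_{E\text{ main, touching }v}s_E\,\varphi(\Delta_E(v)).$$

**Lemma 3.** *Let $\theta\ge0$ be a finitely supported function on sites that changes by at most $\zeta$ between adjacent sites. Then*

$$\sum_v\theta(v)J(v)\le\sum_v\theta(v)\kappa(v)+O(\zeta)\sum\nolimits'\kappa(v),$$

*where the last sum is over vertices within distance 10 of the support of $\theta$.*

*Proof.* By symmetry, take the flow displayed above. A vertex needs $J(v)-\frac32(m_v-1)$ from the weights of its seams. Call $v$ *critical* if it touches exactly one main cell $E$ and $\Delta_E(v)=s_E\{(1,1),(1,0)\}$. A critical vertex has two seams and needs $\frac34$. For the other vertices:

- If $m_v\ge2$, nothing is needed, since $J(v)\le\frac34m_v$.
- If $m_v=0$, the need is $\frac16$ per seam.
- If $m_v=1$, then $\Delta_E(v)$ is the set of offsets of the seams at $v$. The need is zero if $d_v=0$, at most $\frac12$ if $d_v\le2$, and always at most $\frac34$.

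So a noncritical vertex needs at most half the weight of each of its seams. If $d_v\ge2$, it also needs at most $\frac14$ per seam.

Along a path of seams joining critical vertices, the signs alternate, and the seams alternate between horizontal and diagonal. Three consecutive seams on such a path cannot be horizontal, diagonal, horizontal. Otherwise, up to translation and negation, the four sites would be $(0,0),(1,0),(0,-1),(1,-1)$. The first and last vertices are then neighbours in $\mathcal G$. Their edge is not a seam, so they share a main cell. But each touches only one main cell, and their signs differ.

Thus the critical vertices form paths with $k\le4$ vertices. Such a path has $k-1$ inner seams of weight $1/\sqrt2$. Each of its two outer seams has at least $1/\sqrt2-\frac14$ left after paying its noncritical end. The total is at least

$$(k+1)/\sqrt2-\tfrac12\ge\tfrac34k\qquad(k\le4).$$

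We can therefore give every vertex charge at least $J(v)$ by moving a bounded amount along each such path and its outer seams. Each critical vertex has $\kappa\ge\frac12$, so the resulting change in $\sum\theta\kappa$ is within the stated error. ∎

**Lemma 4.** *For every $L>0$, the square $\Omega=(0,L)^2$ has a finite partition into sets of finite perimeter and area at most 1, with total interface length at most $3\gamma L^2$.*

*Proof.* Consider windows of $\lceil L\ell\rceil\times\lceil L\ell\rceil$ sites. Average, over their positions, the quantity

$$\ell^{-1}(\text{charge})+\ell^{-7/4}(\text{number of vertices with }m_v=0).$$

By Lemma 2, some window has charge at most $(3\gamma L^2+o(1))\ell$ and contains only $o(\ell^2)$ vertices with $m_v=0$.

Put each main cell meeting the window in its own class. Repeatedly merge two classes that each have at most $\ell^2/2$ inputs in the window, counted with multiplicity. Since $\sum(m_v-1)_+=O(\ell)$, a bounded number of classes remain.

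Let $f_a$ count the cells of class $a$ that touch each input. View it as a function on $\Omega$, constant on pixels of side $1/\ell$. Suppose a cell touches the input at $q$ but not the input at an adjacent site. Then the input or the output at $q$ is on its rim. So the $f_a$ have bounded total variation by Lemma 2. They are integer valued, and their sum tends to 1 in $L^1$. By Fact 1, along a subsequence they converge to the indicators of a partition $(F_a)$ with areas at most 1.

Fix a class $a$. Give its cells sign $+1$ and all other main cells sign $-1$. Take a flow $\varphi$ with $\xi_0=\sum_t\varphi(t)t$, and a smooth $\theta\ge0$ with compact support in $\Omega$, evaluated at rescaled sites. Since $\varphi$ is odd, each main cell $E$ satisfies

$$\sum_{v\text{ touched by }E}\theta(v)\varphi(\Delta_E(v))=\sum_{(p,q)}\varphi(q-p)\big(\theta(q)-\theta(p)\big).$$

The right side runs over neighbouring outputs $p$ and inputs $q$ that are both touched by $E$. An input $q$ off the rim contributes $\ell^{-1}\xi_0\cdot\nabla\theta(q)+O(\ell^{-2})$. The rim inputs of all cells contribute $O(1)$ in total. Sum with signs, use $\int\nabla\theta=0$, and apply Lemma 3:

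$$\int_{F_a}\operatorname{div}(\theta\xi_0)=\frac1\ell\sum\theta J+o(1)\le\frac1\ell\sum\theta\kappa+o(1).\tag{3}$$

Any field in Fact 2 is a combination $\sum_k\theta_k\xi_k$ of the vertices of $Z$, with Lipschitz $\theta_k\ge0$ of compact support in $U$ and $\sum\theta_k\le1$. To see this, triangulate $Z$ from its centre. Mollifying the $\theta_k$ changes $\int_{F_a}\operatorname{div}\xi$ arbitrarily little. So (3) bounds the boundary length of $F_a$ in $U$ by the lower limit of $\ell^{-1}$ times the charge in $U$.

Finally, choose disjoint compact subsets that nearly exhaust the interfaces between the pairs $F_a,F_b$. Apply this bound in disjoint neighbourhoods of those subsets, and add. ∎

### C. A Honeycomb Inequality

Notation in this subsection is local. Put $h=\sqrt{35}$ and $c=(\sqrt{35}-\sqrt{34})/2=0.04256\ldots$

**Theorem 1.** *Every finite polygonal graph $\Gamma$ in the plane satisfies*

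$$\|\Gamma\|\ge h\sum_F\min(1,|F|),$$

*where $\|\Gamma\|$ is its length in the norm (1) and $F$ runs over its bounded faces.*

We first describe closed curves through their enclosing octagons. We then score the faces of a minimal counterexample and show that the scores lead to a contradiction.

**Octagons.** Consider a closed polygonal curve of length $2p$. Let $O$ be the smallest convex polygon containing it whose sides are horizontal, vertical or diagonal. Then $O$ is an $a\times b$ box with right isosceles triangles of legs $d_1,\dots,d_4\ge0$ removed at the corners. We regard $O$ as having eight vertices, even if some coincide. With $u=(a+b)/2$ and $v=(a-b)/2$, its area and half-perimeter are

$$A=u^2-v^2-\tfrac12\sum d_k^2,\qquad p_O=6u-\tfrac12\sum d_k\ge5u .$$

The norm (1) is a sum of four projections, and a line through the interior of $O$ in any of the four directions meets the curve at least twice. Hence

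$$g:=p-p_O\ge\int(n_{\rm hor}-2)+\int(n_{\rm ver}-2).\tag{4}$$

Here $n_{\rm hor}$ and $n_{\rm ver}$ count crossings with the horizontal and vertical lines that meet $O$.

Put $\rho_j=\sqrt{36-j/2}$. For a set $C$ of corners, define

$$p_C=6u-\tfrac12\sum_Cd_k,\qquad t=p_C/\rho_{|C|}^2,\qquad \Psi^2=v^2+\tfrac{17}{36}\sum_C(d_k-t)^2 .$$

Then $u=6t+\frac1{12}\sum_C(d_k-t)$. Substitute this into $A$ and use $(\sum_C(d_k-t))^2\le4\sum_C(d_k-t)^2$ to get

$$p_C^2/\rho_{|C|}^2-A\ \ge\ \Psi^2+\tfrac12\sum_{k\notin C}d_k^2 .\tag{5}$$

For distinct $k,l\in C$, Cauchy–Schwarz also gives

$$\begin{aligned}|u-6t|&\le0.243\Psi,&|u\pm v-d_k-5t|&\le1.681\Psi,\\ |u\pm v-6t|&\le1.03\Psi,&|u\pm v-d_k-d_l-4t|&\le2.143\Psi.\end{aligned}\tag{6}$$

Taking all four corners in (5) gives $A\le p_O^2/34$. By splitting a curve into simple loops, we conclude that every closed polygonal curve of length $2p$ has signed area at most $p^2/34$.

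**A minimal counterexample.** Suppose Theorem 1 fails, and choose a counterexample with the fewest faces. A small perturbation makes every degree at most 3. Delete all bridges. Some connected component is still a counterexample, since filling the holes of a face does not decrease its area. That component is not a single loop, by the area bound just proved.

After suppressing degree-2 vertices, we have a connected, bridgeless, cubic graph whose edges are polygonal arcs. Every face is bounded by a simple cycle with at least two vertices.

Deleting an edge $e$ of a bounded face of area $\alpha$ lowers $\sum\min(1,|F|)$ by at most $\min(1,\alpha)$. So minimality gives

$$\|e\|<h\min(1,\alpha).\tag{7}$$

Consider a bounded face with area $\alpha$, boundary length $2p$ and $n$ vertices. Let $\beta$ be the signed area of the polygon that joins its vertices by straight chords, in counterclockwise boundary order. Its *score* is

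$$\delta=p-h\min(1,\alpha)+\tfrac52(\alpha-\beta)+c(n-6).$$

We have $\alpha-\beta=\sum_ex_e$, where $x_e$ is the signed area between the edge $e$ and its chord. A half-turn of $e$ about the midpoint of its chord preserves length and negates $x_e$. Apply the area bound to $e$ together with its half-turn, and to the boundary with every edge turned. This gives

$$|x_e|\le\|e\|^2/68\le h\|e\|/68,\qquad 2\beta-\alpha\le p^2/34.\tag{8}$$

Call a bounded face *poor* if $\delta<n/1600$. For $4\le n\le8$, put $\mu_n=h-\rho_{n-4}-c(n-6)$. Then

$$\mu_4<0.00121,\qquad\mu_5<0.00046,\qquad\mu_6,\mu_7,\mu_8\le0 .$$

Let $\eta$ be the area of the part of $O$ outside the convex hull of the $n$ vertices.

**Lemma 5.** *A poor face has $4\le n\le8$, and $\varepsilon=\delta+\mu_n$ satisfies $0\le\varepsilon<0.005$. Moreover:*

1. *$g\le5\varepsilon$, $\eta\le\varepsilon$, $A-\alpha\le3.1\varepsilon$, and $0.94<a,b<1.11$.*
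2. *Exactly $n-4$ corners are* cut*, meaning $0.1<d_k<0.25$. The others have $d_k\le3\varepsilon$.*
3. *An axis-parallel side of $O$ between two cut corners has Euclidean length below $0.81$.*
4. *If $j$ of the two corners on one side of the box are cut, at least $2+j$ vertices of the face lie at distance less than $0.36$ from that side.*

*Proof.* **Step 1: size.** Put $q=p/\sqrt{34}$, so that $\alpha\le q^2$. By the second bound in (8),

$$\delta-c(n-6)\ge\sqrt{34}\,q-h\min(1,\alpha)-\tfrac54(q^2-\alpha).$$

The right side is least at $\alpha=\min(1,q^2)$, where it equals

$$f(q)=\begin{cases}\sqrt{34}\,q-hq^2,&q\le1,\\ \sqrt{34}\,q-h-\frac54(q^2-1),&q\ge1.\end{cases}$$

For $q\ge3$, the first bound in (8) gives $\delta-c(n-6)\ge0.56p-h>3$, so the face is not poor. Both pieces of $f$ are concave, with $f(0)=0$, $f(1)=-2c$, and these lower bounds:

| $q$ | 0.24 | 0.9 | 0.97 | 1.06 | 1.1 | 3 |
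|---|---|---|---|---|---|---|
| $f(q)>$ | 1 | 0.45 | 0.089 | 0.11 | 0.23 | 1.5 |

Thus $\delta\ge c(n-8)$, which forces $n\le8$. Now (7) gives $2p<8h\alpha$, so $\alpha>0.24q$ and $q>0.24$.

If $n\le3$, then $f(q)<0.18$, so $0.9<q<1.1$. Also $\beta\le ab/2\le p^2/50$. Hence

$$\delta\ge\sqrt{34}\,q-(h-\tfrac52)-1.7q^2-4c>0.28,$$

a contradiction. So $4\le n\le8$, $\varepsilon<0.005$ and $f(q)<0.088$. It follows that $0.97<q<1.06$.

**Step 2: passing to the octagon.** Let $\omega$ be the winding number of the chord polygon. Then $\beta\le A-\eta+\int(\omega-1)_+$. A generic line on which $\omega$ reaches $k$ crosses the chord polygon, and hence the face boundary, at least $2k$ times. By (4) and $u\le p/5$,

$$g\ge(2/a+2/b)\int(\omega-1)_+\ge3.2\int(\omega-1)_+ .$$

Therefore

$$\delta\ge g/5+p_O-h\min(1,\alpha)+\tfrac52(\alpha-A+\eta)+c(n-6).\tag{9}$$

Put $r=\sqrt A$, so that $0.48<\sqrt\alpha\le r\le q<1.06$. If $r\le1$, then (9) gives $\delta\ge f(r)+c(n-6)$. Hence $r>0.97$.

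With $\rho=\rho_{n-4}$, (9) reads $\varepsilon\ge g/5+X+Y$, where

$$X=p_O+\tfrac52\eta-\rho r,\qquad Y=\rho(r-1)+h(1-\min(1,\alpha))-\tfrac52(A-\alpha).$$

We have $\rho(r-1)\ge2.83(A-1)$ if $A\ge1$, and $\rho(r-1)\ge-3.05(1-A)$ otherwise. Checking the cases $1\le\alpha$, $\alpha<1\le A$ and $A<1$ gives

$$Y\ge0.33\max(|A-1|,\,A-\alpha).\tag{10}$$

In particular $X\le\varepsilon$, so $p_O<6.006r$. With all four corners, (5) gives $\Psi<0.247r$, and $r/\sqrt{34}\le t<6.006r/34$. Then (6) gives

$$u<1.12r,\qquad s>0.15,\qquad s+d_k>0.42,\tag{11}$$

where $s$ is the Euclidean length of either axis-parallel side of $O$ adjacent to corner $k$.

**Step 3: counting corners.** The area of a convex hull is a convex function of each point generating it. So some $n$ of the eight vertices of $O$ have a hull of area at least $A-\eta$. Let $C$ be the set of corners with both vertices chosen, and $C_0$ the set with neither. Then $|C|=n-4+|C_0|$.

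A run of omitted vertices cuts off a chain of at most five sides $e_i$. The area cut off is $\frac12\sum_{i<j}e_i\times e_j$, and all terms are nonnegative. Hence, for suitable adjacent sides $s_k,s'_k$,

$$\eta\ge\tfrac12\sum_{k\notin C}s_kd_k+\tfrac12\sum_{k\in C_0}s'_k(s_k+d_k).$$

From now on, $t$ and $\Psi$ refer to this $C$. Since $p_C\le6u<6.72r$ and $r<1.06$, (5) gives

$$p_C-\rho_{|C|}r\ge\tfrac52\Big(\Psi^2+\tfrac12\sum_{k\notin C}d_k^2\Big).$$

Also $(\rho_j-\rho_{j+1})r<0.046$ and $p_O=p_C-\frac12\sum_{k\notin C}d_k$. Combining these with (11),

$$X\ge\tfrac52\Psi^2+\sum_{k\notin C}\frac{d_k}{2}\Big(\tfrac52(s_k+d_k)-1\Big)+0.03|C_0|.\tag{12}$$

Every bracket exceeds $0.05$. Thus $0\le X\le\varepsilon$, the set $C_0$ is empty, and $|C|=n-4$.

**Step 4: the estimates.** We now have $g\le5\varepsilon$ and $Y\le\varepsilon$. By (10), $A-\alpha\le3.1\varepsilon$ and $0.992<r<1.008$.

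By (12), $\Psi^2\le0.002$ and $\sum_{k\notin C}d_k\le0.2$. So $\rho r\le p_C\le\rho r+0.105$, which gives $0.1653<t<0.176$. For $k\in C$ we have $|d_k-t|<0.0651$, hence $0.1<d_k<0.25$. Also $a,b\ge r-|v|>0.94$. The bound $a,b<1.11$ and part 3 follow from (6).

All legs are below $0.25$, so $s_k+d_k>0.69$. A second use of (12) gives $\sum_{k\notin C}d_k\le3\varepsilon$. Then $\frac52\eta\le X+\frac12\sum_{k\notin C}d_k\le\frac52\varepsilon$. This proves parts 1 and 2.

For part 4, take the hull of the face vertices at distance less than $0.36$ from the side, together with all of $O$ at distance at least $0.36$. Move those face vertices to vertices of $O$ without decreasing the area. If there are fewer than $2+j$, then a cut corner loses a vertex or an uncut corner loses both. Either way $\eta\ge\frac12\cdot0.11\cdot0.1>\varepsilon$, a contradiction. ∎

Only faces with four or five vertices can therefore have negative scores. The next lemma shows that their neighbours make up the deficit.

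**Lemma 6.** *A face with $\delta<0$ has at least $6-n$ edges, each of length above $0.8$, whose other side is not a poor face.*

*Proof.* Such a face $F$ has $\varepsilon<0.00121$ and at most one cut corner. Choose a side of its box with two uncut corners. By symmetry, let it be the top of the box $[0,a]\times[0,b]$.

At each top corner of the box, the right triangle with horizontal leg $0.01$ and vertical leg $0.3$ meets $O$ in area greater than $\eta$. So it contains a vertex of $F$. Call these vertices $z_0,z_1$. Their heights exceed $0.64$, and their abscissae differ by more than $0.92$.

By Lemma 5(4), the other $n-2$ vertices have height below $0.36$. The vertices $z_0,z_1$ are consecutive. Otherwise, horizontal lines at heights between $0.36$ and $0.64$ would cross the boundary at least four times, contradicting (4) and $g\le5\varepsilon$.

Let $G$ be the face across the edge $z_0z_1$, and let $G_i$ be the third face at $z_i$. Suppose that $G,G_0,G_1$ are all poor.

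Since $F$ and $G$ are disjoint, their octagons overlap in area at most $3.1(0.00121+0.005)<0.02$. Over the abscissae $[0.26,a-0.26]$, both octagons fill the full height of their boxes. This interval is wider than $0.42$, so the two height ranges overlap by less than $0.05$. The box of $G$ contains $z_0$ and is more than $0.94$ high. Hence its bottom is above $b-0.05$, and its top is above $1.83$.

Each $G_i$ has a vertex of height below $0.36$, so it lies entirely below height $1.47$. Thus $G$ has four vertices below $1.47$: the points $z_0,z_1$ and their other neighbours on $G$. Apply Lemma 5(4) to the top of $G$ and count vertices using Lemma 5(2). Both bottom corners of $G$ must be cut.

The bottom side of its octagon is therefore shorter than $0.81$. The points $z_0,z_1$ lie in this octagon, less than $0.05$ above that side. Their abscissae differ by less than $0.91$, a contradiction.

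So one of the three edges of $F$ at $z_0$ or $z_1$ has no poor face on its other side. All three have length above $3\cdot0.28>0.8$. This settles $n=5$. If $n=4$, the four sides of the box give all four triples of consecutive edges, and no single edge lies in every triple. ∎

*Proof of Theorem 1.* Sum the scores of the bounded faces. The terms $x_e$ cancel on interior edges, and $\sum(n-6)<0$ by Euler's formula. By (8),

$$\|\Gamma\|-h\sum_F\min(1,|F|)\ge\sum_F\delta+\sum_{e\text{ exterior}}\Big(\tfrac12\|e\|-\tfrac52|x_e|\Big)\ge\sum_F\delta+0.28\sum_{e\text{ exterior}}\|e\|.$$

Let each face of negative score collect $1/1600$ across each edge supplied by Lemma 6. This covers its deficit, since $\mu_4<2/1600$ and $\mu_5<1/1600$. A bounded face that is not poor can pay this amount across all its edges. An exterior edge of length above $0.8$ can pay from its own term. So the right side is nonnegative, contradicting the choice of $\Gamma$. ∎

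### D. The Lower Bound

**Theorem 2.** *For every $\gamma<\sqrt{35}/3$ there is an $S_0$ such that, for all $S\ge S_0$, every schedule of every unit-stride 3×3 layer satisfies*

$$Q\ge\frac{2M}{\sqrt{9S}}\Big(1+\frac{\gamma}{(9S)^{1/4}}\Big).$$

*Proof.* We may assume $\gamma>0$. If the bound fails for arbitrarily large $S$, then Lemmas 1 and 4 apply. Approximate the partition of Lemma 4 by polygonal ones, using Fact 3, and add the boundary of $\Omega$.

The resulting graphs have length at most $3\gamma L^2+12L+o(1)$. Their bounded faces fill $\Omega$ and have areas at most $1+o(1)$. Theorem 1 gives $3\gamma L^2+12L\ge\sqrt{35}L^2$, which is false for large $L$. ∎

## IV. Second-Order Optimal Dataflow

### A. Hexagonal Tiles with Postponed Corner Taps

In the units of (2), one extra input in a main cell costs about $\frac32$. A term in a cell with a single tap costs about 1. Along a diagonal tile boundary, each outermost input serves only one term of the tile, through a corner tap. It is cheaper to postpone that term than to read the input.

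Let $s$ and $d$ be the integers nearest to $6\ell/\sqrt{35}$ and $\ell/\sqrt{35}$. Define the tile

$$H(s,d)=\{(i,j):0\le i,j<s,\ \ d-1\le i+j\le2s-2-d\}.$$

It has $s^2-d^2$ sites and tiles $\mathbb Z^2$ under the lattice generated by $(s,-d)$ and $(-d,s)$. To see this, start from the familiar lattice tiling by an $s\times s$ square with its upper right $d\times d$ corner removed. Then move the triangle $i+j\le d-2$ by the lattice vector $(s-d,s-d)$.

The dataflow has three steps.

1. Tile each output plane by $H(s,d)$. In each tile, postpone tap $(-1,-1)$ at the $d$ outputs with $i+j=d-1$. Also postpone tap $(1,1)$ at the $d+1$ outputs with $i+j=2s-2-d$. The remaining edges of the tile form a cell.
2. For each of these two taps, collect the postponed edges of all tiles into cells of $\lfloor\sqrt S\rfloor$ edges, with at most one smaller cell.
3. Run each cell on $z=\lfloor(S-x-2)/y\rfloor$ output channels at a time, keeping their Psums on chip. For each input channel, read the $x$ inputs and stream the $wz$ weights past them.

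**Theorem 3.** *For a unit-stride 3×3 layer with $W_O,H_O,C_I,C_O\ge S$, this dataflow satisfies, as $S\to\infty$,*

$$Q\le Q_0\Big(1+\frac{\sqrt{35}}{3\ell}+O(\ell^{-2})\Big).$$

*Proof.* Including the reads and writes of its Psums, a cell moves at most

$$C_IC_Ow+C_Ix\lceil C_O/z\rceil+2C_Oy$$

words. All cells have $x,y=O(\sqrt S)$, so this is at most $(1+O(\ell^{-2}))C_IC_O(w+xy/S)$. It remains to bound the cost (2) per output site by $3+\sqrt{35}/\ell+O(\ell^{-2})$.

A full tile has $y=s^2-d^2=\ell^2+O(\ell)$. Its inputs lie in a translate of $H(s+2,d)$, and the postponement removes the two extreme diagonals of that set. Hence

$$y\le x\le(s+2)^2-d^2-(2d+1)=y+4s-2d+3.$$

By (2), the tile costs at most $\frac32(x+y)+O(1)\le3y+6s-3d+O(1)$. Its $2d+1$ postponed edges cost $1+O(\ell^{-2})$ each. The total is at most

$$3y+6s-d+O(1)=3y+\sqrt{35}\,\ell+O(1).$$

Dividing by $y$ gives the required bound. Tiles cut by the image border form a fraction $O(\ell/S)$ of all tiles and cost no more than full ones. They and the two smaller cells are absorbed in the error term. ∎

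### B. Comparison with Rectangular Tiles

The dataflow of [1] keeps $u=bxy$ output positions in each of $z$ channels on chip, so $uz\le S$. Per input channel, it reads $9z$ weights and $b(x+2)(y+2)\ge(\sqrt u+2)^2$ inputs. Its read volume, the first line of equation (14) in [1], is therefore at least

$$\frac{Q_0}{2}\Big(\frac{\ell^2}{u}+\frac{(\sqrt u+2)^2}{\ell^2}\Big)\ge Q_0\Big(1+\frac2\ell\Big).$$

The last step follows from the inequality of means if $u\le\ell^2$, and from expanding the square otherwise. No choice of its tiling sizes reaches the bound of Theorem 3.

### C. Summary

| Bound or dataflow | Coefficient of $Q_0/\ell$ |
|---|---|
| Lower bound of [4] | $0$ |
| Lower bound, Theorem 2 | $\sqrt{35}/3\approx1.972$ |
| Hexagonal dataflow, Theorem 3 | $\sqrt{35}/3\approx1.972$ |
| Rectangular dataflow of [1] | at least $2$ |

At $S=32768$, the coefficients $\sqrt{35}/3$ and $2$ correspond to overheads of 8.46% and 8.58%. These figures only illustrate the size of the second-order term. The proof of Theorem 2 uses compactness and gives no explicit $S_0$, so it does not certify a bound at a particular memory size.

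## V. Conclusions

For unit-stride 3×3 layers whose image sides and channel counts are at least $S$, the minimum off-chip communication of the ordinary algorithm is

$$\frac{2M}{\sqrt{9S}}\left(1+\frac{\sqrt{35}/3+o(1)}{(9S)^{1/4}}\right)\qquad(S\to\infty).$$

Asymptotically, hexagonal tiles remove about 1.4% of the halo cost of the dataflow in [1], and no schedule removes more. We have not determined the coefficient for larger kernels.
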